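# Surface-Order Shifts of a Transition Point without a Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether periodic boundary conditions reduce the system size needed to locate a first-order transition. For bounded nearest-neighbour interactions on the cubic lattice, a system of side $L$ misplaces the transition by $O(1/L)$. This error is usually attributed to the surface. On a torus, the rigorous theory for finitely many phases gives $O(L^{-3})$, and the anomalous law observed in plaquette models is $L^{-2}$.

We prove that the order $1/L$ can occur on every large torus, both at fixed positive temperature and at zero temperature. Our first model is classical and translation invariant, and its transition point is known exactly. At every sufficiently low fixed temperature, its shift is zero with free boundaries and $\Theta(1/L)$ with periodic boundaries. The cause is an entropy of order $L^2$, carried by a fault-tolerant memory that winds around the torus.

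Our second model comes from Wang tiles that tile the plane but leave $\Omega(L)$ mismatches on every $L\times L$ torus. It answers a question of Cai and Li for a sufficiently large fixed local dimension. At inverse temperature $C/\varepsilon$, learning a zero-temperature transition point to error $\varepsilon$ from tori of side at most $c_0/\varepsilon$ takes $\exp(\Omega(1/\varepsilon))$ copies. Tori larger by a constant factor need only $O(\log^2(1/\varepsilon))$.

## 1 Introduction

We study how large a periodic system must be to reveal a first-order transition point. Cai and Li [1] proved that side length of order $1/\varepsilon$ is needed to learn a zero-temperature transition efficiently from cold open cubes. Their lower bound uses a boundary field, and they ask what happens with periodic boundaries. The same question arises in equilibrium statistical mechanics, where closing the cube into a torus is the standard way to remove a $1/L$ shift [2, 3]. We show that in the worst case the torus gains only a constant factor in either setting.

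### 1.1 The finite-size problem

A field $\phi$ couples to an on-site observable, whose mean per site is the order parameter. At the transition point $\theta$, the limiting order parameter jumps from at most $1/4$ to at least $3/4$.

We consider two ways to estimate $\theta$. The first is the apparent transition point $\theta_L$, at which the order parameter of a system of side $L$ equals $1/2$. The second is an arbitrary adaptive learner that receives copies of finite equilibrium states, as in [1].

### 1.2 Results and their significance

Our main result concerns a fixed positive temperature. We construct one nearest-neighbour model with finitely many local states, and a constant $\lambda>0$, such that

$$
\theta_L^{\rm free}=\theta,
\qquad
\frac{\lambda}{2\beta L}\le\theta-\theta_L^{\rm per}\le\frac{2\lambda}{\beta L}
\tag{1}
$$

for all $\beta\ge\beta_0$ and all $L\ge L_0$ (Theorem 3.1). The logarithm of its periodic partition function exceeds the bulk value by a term of order $L^2$. No bounded interaction has a shift or correction of larger order. The two boundary conditions thus exchange their usual roles.

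It is essential that (1) holds for every large $L$. An antiferromagnet has a surface-order correction on odd tori, but an observer avoids it by choosing $L$ even. It is also essential that $\beta$ stays fixed. A system of $L^2$ independent Ising rings has $2^{L^2}$ ground states, yet its finite-size correction tends to zero at every positive temperature.

At zero temperature, entropy cannot move the transition, and we need an energy cost on every torus. Theorem 3.2 gives a tile set with $\Omega(L)$ mismatches on every $L\times L$ torus. This order is optimal, since wrapping a square of a planar tiling creates at most $2L$ mismatches. Theorem 3.3 deduces the exponential copy separation and the minimax spin count $\Theta(\varepsilon^{-3})$ for periodic queries.

### 1.3 Technical overview

**Surface entropy.** We regard one lattice direction as time and place a noisy computer on each line of a slice. Its Boltzmann weights are transition probabilities up to a constant, so they sum out in an open cube. On a torus they give the trace of a stochastic matrix. This trace is $\exp(\Theta(L^2))$ if the computers preserve a constant number of bits per site for $L$ steps. We let them run in one phase of an Ising ferromagnet and erase them in the other.

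**Control planes.** The program must depend on $L$, although the interaction cannot. We design a memory whose control consists of a function of position and a function of time. Each is stored in a stack of independent planar Ising models. The partition function then sums over all programs, and a lower bound needs only one successful program.

**Frustration on every torus.** Our tiles carry labels that are constant along lines, so a defect spoils only a bounded number of lines. With fewer than $cL$ defects, a low-degree test shows that the row labels are close to a polynomial on $\mathbb Z_L$. Its fifth difference is rational with denominator $L$. A second rule makes a fixed multiple of this number equal to $\sqrt2$ up to an error $o(L^{-2})$, which is impossible.

### 1.4 Related work

Borgs and Kotecký prove periodic finite-size scaling for models with finitely many phases and a Peierls condition [2], and derive the $1/L$ shift caused by a surface [3]. Mueller, Janke and Johnston [4] obtain the periodic shift $L^{-2}$ for the plaquette model from a two-phase ansatz and simulations. They suggest that the ground-state degeneracy of the compass model might give $1/L$. Theorem 3.1 establishes this scaling in a different model. We know of no earlier proof that it occurs.

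Hierarchical error correction in one dimension, including storage at constant rate, is due to Gács [5]. Yamasaki and Koashi [6] and Gidney and Bergamaschi [7] use towers of codes of increasing rate. Section 4 adapts these ideas to our restricted control and to an exactly prescribed running time. The correspondence between noisy automata and Gibbs measures is standard [8]. Miękisz and Taati [9] use it to construct non-periodic Gibbs states.

Arithmetic proofs of aperiodicity go back to Kari [10]. Kari, Labbé and Mostert [11] and Akiyama, Hamada and Ito [12] force quadratic equations on stripe densities. Our rule (T4) is a fifth-order version of this idea, with the averaging used in sigma-delta quantization [13]. We combine it with polynomial testing [14, 15]. Durand, Romashchenko and Shen [16] construct tile sets whose aperiodicity survives sparse random holes, whereas our defects are adversarial. Phases hidden below a size threshold appear in [17] and [1].

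## 2 The Estimation Problem

### 2.1 Local interactions and the transition

A model has local space $\mathbb C^q$, an on-site term $h_0$, three nearest-neighbour terms $h_i$ and an observable $0\le P\le I$. Each term has norm at most $J$. Put $M=\sum_vP_v$ and

$$
H_L(\phi)=\sum_v(h_0)_v+\sum_{i=1}^3\sum_v(h_i)_{v,v+e_i}-\phi M .
$$

With periodic boundaries, $v$ ranges over $\mathbb Z_L^3$, where $L\ge3$. With free boundaries, $v$ ranges over $\{0,\dots,L-1\}^3$ and edges leaving the cube are dropped. A model is *classical* if all these operators are diagonal.

Write $Z_L=\operatorname{tr}e^{-\beta H_L(\phi)}$ and $\psi_L=L^{-3}\log Z_L$. The function $\psi_L/\beta$ is convex in $\phi$, and its derivative is the order parameter $m_L=\langle M\rangle/L^3$. Cutting a large cube into blocks removes at most $3L^2$ terms per block, and closing a block into a torus adds $3L^2$. Hence both boundary conditions have the same limit $\psi$, and

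$$
|\psi_L-\psi|\le6J\beta/L,
\qquad
|\psi_L/\beta+e|\le6J/L+(\log q)/\beta .
\tag{2}
$$

Here $e(\phi)$ is the limiting ground energy per site.

We call $\theta$ the *transition point* if the slopes of $\psi/\beta$ are at most $1/4$ to its left and at least $3/4$ to its right. At zero temperature we use the slopes of $-e$. For $\beta<\infty$, let $\theta_L$ be the field at which $m_L=1/2$.

**Lemma 2.1 (Largest possible shift).** *For either boundary condition, $|\theta_L-\theta|\le48J/L$.*

*Proof.* Convexity and (2) give

$$
m_L(\theta-\gamma)\le\frac{\psi_L(\theta)-\psi_L(\theta-\gamma)}{\beta\gamma}\le\frac14+\frac{12J}{L\gamma}.
$$

Likewise $m_L(\theta+\gamma)\ge3/4-12J/(L\gamma)$. Take any $\gamma>48J/L$. ∎

### 2.2 Access to periodic states

Let $\mathcal C_q$ be the class of models with $J=1$, $P=\operatorname{diag}(0,1,\dots,1)$ and a zero-temperature transition point in $[1/4,3/4]$. A query chooses $\phi\in[0,1]$ and $L\ge3$. It returns a fresh copy of the periodic Gibbs state at a known inverse temperature $\beta$. For $\beta=\infty$ it returns the normalized ground-space projector.

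An *$\varepsilon$-learner* may adapt its queries, keep quantum memory and measure copies jointly. On every model in $\mathcal C_q$, it must stop almost surely and estimate the zero-temperature transition point within $\varepsilon$ with probability at least $9/10$. We write $N$ for its number of copies and $V$ for the total number of spins in them.

## 3 System Size with Periodic Boundaries

**Theorem 3.1 (Shift at fixed temperature).** *There are a classical model and constants $\lambda,\beta_0,L_0>0$ such that the following hold for all $\beta_0\le\beta<\infty$ and $L\ge L_0$.*

1. *The transition point is $\theta=1/2$, and $\theta_L^{\rm free}=\theta$.*
2. *At $\phi=\theta$, $\ \log Z_L^{\rm per}\ge\psi L^3+0.98\,\lambda L^2$.*
3. *The periodic shift satisfies $\ \lambda/(2\beta L)\le\theta-\theta_L^{\rm per}\le2\lambda/(\beta L)$.*

**Theorem 3.2 (Frustration on every torus).** *There are a finite set $\mathcal T$ of Wang tiles and a constant $0<c_1\le1$ such that $\mathcal T$ tiles the plane, while for every $L\ge3$, every map $\mathbb Z_L^2\to\mathcal T$ has at least $c_1L$ mismatched edges.*

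**Theorem 3.3 (System size and number of copies).** *There are an integer $q$ and constants $c_0>0$ and $C\ge1$ such that the following hold on $\mathcal C_q$ for $0<\varepsilon\le1/16$ and $C/\varepsilon\le\beta\le\infty$.*

1. *Every $\varepsilon$-learner restricted to $L\le c_0/\varepsilon$ has worst-case expected copy count at least $e^{\beta/4}/5$. For $\beta=\infty$, no such learner exists.*
2. *Some $\varepsilon$-learner with $L\le C/\varepsilon$ uses $O(\log^2(1/\varepsilon))$ copies.*
3. *The minimax expected total spin count is $\Theta(\varepsilon^{-3})$, uniformly in $\beta$.*

Sections 4 and 5 prove Theorem 3.1. Sections 6 and 7 prove the other two theorems and can be read independently of them.

## 4 A Memory of Constant Rate

### 4.1 Machines with a common instruction

An *$(n,k)$-machine* is a ring of $n$ cells, each with $k$ writable bits and two read-only bits. The bits with a given index form a *track*. A *state* specifies all writable bits.

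An *instruction* names a writable target track, two sources and a Boolean function of two bits. A source is a read-only bit of the cell, or a writable bit of the cell, its left neighbour or its right neighbour. All cells simultaneously write the function of their sources to the target. Copying a track to itself is the idle instruction. A *program* is a sequence of instructions.

A *run with fault set $F$* is a sequence of states $u_0,u_1,\dots$ in which $u_t(x)$ is obtained from $u_{t-1}$ by the $t$th instruction whenever $(x,t)\notin F$. At a fault, all writable bits of the cell are arbitrary. A random run is *$p$-noisy* if

$$
\Pr\{S\subseteq F\}\le p^{|S|}\quad\text{for every set }S.
$$

No independence is assumed.

**Proposition 4.1 (Storage for a prescribed time).** *There are constants $k$ and $C_0$ with the following property. For every $L$, the $(L,k)$-machine has read-only contents, a program of length exactly $L$, and a set $\mathcal U$ of at least $2^{0.99kL}$ states such that, for every $p$, every $p$-noisy run from $u_0\in\mathcal U$ satisfies*

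$$
\Pr\{u_L(x)\ne u_0(x)\}\le C_0p\quad\text{for every }x.
$$

The proof uses a recursive simulation built from one subroutine.

**Lemma 4.2 (Evaluation).** *Let $g$ be a Boolean function of $j$ bits, each specified by a track and an offset of size at most $R$. Using three additional work tracks, a program of length $2^{O(j)}(R+1)$ writes $g$ to a target track and modifies no other non-work track. It writes the target only in its last step. The result is correct at every cell that has no fault within distance $R$ during the program.*

*Proof.* Write $g$ in disjunctive normal form and call the work tracks $w_1,w_2,w_3$. Set $w_3=0$. For each conjunction, set $w_2=1$. For each of its literals, copy the relevant track to $w_1$, shift $w_1$ by the offset, and conjoin the literal with $w_2$. After each conjunction, replace $w_3$ by $w_3\vee w_2$. Finally copy $w_3$ to the target. Every value used at a cell passes only through cells within distance $R$ of it. ∎

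### 4.2 One level of simulation

Put $s=35$. Reserve $74$ *scratch tracks*: three work tracks and $2s+1$ vote tracks. The other $k-74$ writable tracks are *data tracks*.

Let $\ell$ be large. A greedy choice gives a binary code of length $\ell$, minimum distance greater than $4s$, and $2^\kappa$ words, where $\kappa=\lfloor\ell-4s\log_2(\ell+1)\rfloor$. Nearest-codeword decoding, with a fixed rule for ties, corrects $2s$ errors.

For $n\ge\ell^2$, put

$$
n'=\lfloor n/\ell\rfloor,\qquad k'=(k-74)\kappa .
$$

Divide the ring into $n'$ blocks. One has length in $[\ell,2\ell)$ and the others have length $\ell$. Each block represents a cell of an $(n',k')$-machine.

A block is *encoded* if its first $\ell$ cells hold a codeword on each data track and all its other writable bits vanish. The first read-only track marks the start of each block. The second stores the two read-only bits of the simulated cell in the first two cells of the block.

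**Lemma 4.3 (Simulation).** *There is an integer $U=U(k,\ell)$, with $\ell^2\le U\le k2^{O(\ell)}$, such that each instruction of the $(n',k')$-machine can be replaced by $U$ instructions of the $(n,k)$-machine, called a period, with the following properties. Put $K=30\ell U$.*

1. *A $p$-noisy run from an encoded state, decoded after each period, is a $(Kp)^2$-noisy run of the simulated machine.*
2. *A block is encoded at the end of any period in which no fault occurs within three blocks of it.*

*Proof.* A simulated instruction changes one data track. The new bit of a cell on that track is found by decoding, applying the instruction and encoding again. It is zero beyond the first $\ell$ cells of a block. This bit is a fixed function $g$ of at most four tracks within distance $3\ell$: the markers, the target and the two sources.

To *update* the track, use Lemma 4.2 to evaluate $g$ separately into each of the $2s+1$ vote tracks. Then use it with $R=0$ to write their majority to the data track. To *refresh* a data track, do the same with the function that only decodes and encodes the cell's own block. Both procedures have the following property for a block $X$.

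> (V) Suppose at most $s$ faults occur within three blocks of $X$, and the words read for $X$ decode to the same values throughout the evaluations of $g$. Then each cell of $X$ without a fault of its own receives the correct bit.

Indeed, at least $s+1$ evaluations have no fault within distance $3\ell$ of $X$. A cell without a fault keeps these votes and computes their majority correctly.

A period consists of the update, followed by $s+1$ rounds that each refresh every data track. It ends by clearing the scratch tracks and idling to a common length $U\ge\ell^2$. Lemma 4.2 gives $U\le k2^{O(\ell)}$.

Call two block states *close* if they differ in at most $s$ cells. Suppose a period has at most $s$ faults within three blocks of $X$. We make two claims.

*(a) From any initial state, $X$ ends close to an encoded state.* One of the $s+1$ rounds contains none of these faults. After it, all data tracks of $X$ are encoded. By (V) and induction, they keep these values outside the cells hit by later faults. The scratch bits are cleared outside those cells as well. With no faults, this proves part 2.

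*(b) If $X$ and its two neighbours start close to encoded states, then $X$ ends close to the correct encoded state.* Until it is first rewritten, each data track in these blocks has at most $2s$ errors and decodes correctly. Thus (V) applies to the update and to the first refresh of every other track. Once rewritten, a track of $X$ is correct outside the cells hit in this period, and (V) preserves this property.

Declare a simulated fault at $(X,T)$ if more than $s$ faults occur within four blocks of $X$ during periods $T-1$ and $T$. In its absence, (a) applied to period $T-1$ supplies the hypothesis of (b). For $T=1$ the initial state supplies it. Hence the decoded step is correct.

Each of these regions has at most $20\ell U$ space-time points, and each point lies in at most $18$ regions. Since $s+1=36$, simulated faults on a set $S$ require at least $2|S|$ faults among at most $20\ell U|S|$ points. This has probability at most

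$$
\binom{20\ell U|S|}{2|S|}p^{2|S|}\le(10e\,\ell Up)^{2|S|}\le(Kp)^{2|S|}. \qquad\blacksquare
$$

### 4.3 The recursion

*Proof of Proposition 4.1.* Put $\ell_j=\ell_0(j+1)^2$, $k_0=k$ and $k_{j+1}=(k_j-74)\kappa_j$. Here $\kappa_j,U_j,K_j$ are the parameters of Section 4.2 for $(k_j,\ell_j)$. Define

$$
\rho_j=\prod_{i\ge j}\Bigl(1-\frac{74}{k_i}\Bigr)\frac{\kappa_i}{\ell_i}\Bigl(1-\frac1{\ell_i}\Bigr).
$$

For large $k$ and $\ell_0$ we have $k_{j+1}\ge2k_j$, and $\sum_j(\log\ell_j)/\ell_j$ is small. We can therefore fix them so that $\rho_0\ge0.99$.

Since $k_j\le k\prod_{i<j}\ell_i$, we have $\log K_j=O((j+1)^2)$. Thus $A=\exp(\sum_j2^{-j}\log K_j)$ is finite. Put $p_0=p$ and $p_{j+1}=(K_jp_j)^2$. Taking logarithms gives $K_jp_j\le(Ap)^{2^j}$. Consequently

$$
\sum_{j\ge0}K_jp_j\le2Ap\qquad\text{if }Ap\le1/2.
\tag{3}
$$

We prove the following claim for all $j$ and all $n\ge\tau$, by induction on $\tau$. The $(n,k_j)$-machine has read-only contents, a program of length $\tau$ and at least $2^{\rho_jk_jn}$ initial states for which, in any $p_j$-noisy run, each cell ends in its initial state except with probability $\sum_{i\ge j}K_ip_i$.

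If $\tau<U_j$, use the idle program and all states. The error probability is at most $U_jp_j$.

Otherwise $n\ge U_j\ge\ell_j^2$. Put $\tau'=\lfloor\tau/U_j\rfloor$, so that $1\le\tau'\le n'$ and $\tau'<\tau$. Apply the claim to the $(n',k_{j+1})$-machine with time $\tau'$. Encode its initial states, simulate its program, and idle for the remaining fewer than $U_j$ steps. Since $n'\ge(n/\ell_j)(1-1/\ell_j)$, we have $\rho_{j+1}k_{j+1}n'\ge\rho_jk_jn$, so there are enough states.

By Lemma 4.3, a cell can end in the wrong state only in one of three cases:

- its simulated cell ends in the wrong state;
- a fault occurs within three blocks of it in the last period;
- it has a fault during the final idle steps.

The first case has probability at most $\sum_{i>j}K_ip_i$. The other two together have probability at most $9\ell_jU_jp_j\le K_jp_j$. This proves the claim, and none of the choices depends on $p$.

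Take $j=0$, $n=\tau=L$ and $C_0=2A$. The bound follows from (3) if $Ap\le1/2$, and is trivial otherwise. ∎

## 5 A Ferromagnet with Surface Entropy

### 5.1 The interaction

Fix $k$ from Proposition 4.1, and put $\Sigma=\{0,1\}^k$ and $\lambda=k\log2$. Choose a surjection from $\{0,1\}^b$ onto the finite instruction set.

A site $v=(x,y,t)$ carries *control bits* $\sigma_v\in\{0,1\}$, $a_v\in\{0,1\}^2$ and $c_v\in\{0,1\}^b$. It also carries three *registers* $u_v,u_v^-,u_v^+\in\Sigma$.

Define $G_v\in\Sigma$ from the variables at $v$ as follows. If $\sigma_v=0$, it is the zero word. If $\sigma_v=1$, it is the result of instruction $c_v$ at a cell with state $u_v$, read-only bits $a_v$ and neighbour states $u_v^-,u_v^+$.

Put $M=\sum_v\sigma_v$ and

$$
H_L(\phi)=H_{\rm ctl}+H_{\rm reg}+(\tfrac12-\phi)M,
$$

$$
H_{\rm reg}=\sum_v\Bigl(\mathbf 1[u_v^-\ne u_{v-e_x}]+\mathbf 1[u_v^+\ne u_{v+e_x}]+\mathbf 1[u_{v+e_t}\ne G_v]\Bigr).
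$$

The term $H_{\rm ctl}$ charges one unit for each disagreement of

- $\sigma$ across any edge;
- a bit of $a$ across an edge in direction $y$ or $t$;
- a bit of $c$ across an edge in direction $x$ or $y$.

Thus $H_{\rm ctl}$ describes one three-dimensional Ising model and $(b+2)L$ planar Ising models, all independent. Every term of $H_L$ is on-site or nearest-neighbour, and none depends on $L$ or $\beta$.

Put $z=1+(2^k-1)e^{-\beta}$.

**Lemma 5.1 (Free boundaries).** *With free boundaries, $\sigma$ has the law of the three-dimensional Ising model with field term $(\frac12-\phi)M$. Moreover,*

$$
\psi=\psi^{(3)}(\beta,\phi)+(b+2)\psi^{(2)}(\beta)+3\log z,
$$

*where $\psi^{(d)}$ is the limiting log partition function per site of the corresponding $d$-dimensional Ising model.*

*Proof.* Order the registers by $t$, placing the $u$ before the $u^\pm$ within each slice. Each term of $H_{\rm reg}$ tests one register against a function of the controls and earlier registers. Each register is tested at most once. Sum over the registers in reverse order. A tested register contributes $z$, and each of the $3L^2$ untested registers contributes $2^k$. The result does not depend on the controls. ∎

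### 5.2 The periodic trace

Call the stochastic kernel $z^{-1}e^{-\beta\mathbf 1[\alpha\ne\alpha']}$ on $\Sigma$ a *noise step*. Fix the controls on the torus. Let $T_t$ be the stochastic matrix on $\Sigma^{L^2}$ that acts on the registers $u$ of slice $t$ in three stages:

1. Produce each $u_v^\pm$ from the neighbouring register by a noise step.
2. Compute each $G_v$.
3. Apply a noise step to each $G_v$.

The sum of $e^{-\beta H_{\rm reg}}$ over all registers is then $z^{3L^3}W$, where

$$
W=\operatorname{tr}(T_0T_1\cdots T_{L-1}).
$$

Let $\mu$ and $Z_{\rm ctl}$ be the periodic Gibbs law and partition function of $H_{\rm ctl}$. We obtain

$$
Z_L^{\rm per}=z^{3L^3}Z_{\rm ctl}\;\mathbb E_\mu\bigl[We^{\beta(\phi-1/2)M}\bigr].
\tag{4}
$$

The law of the controls in the full model is $\mu$ reweighted by the expression in brackets.

**Lemma 5.2 (Upper bound on the trace).** *Always $W\le e^{\lambda M/L}$. If $\sigma$ vanishes on a whole slice, then $W=1$.*

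*Proof.* Some slice $t$ has at most $M/L$ sites with $\sigma_v=1$. On that slice, the vector $(G_v)$ takes at most $e^{\lambda M/L}$ values. This bounds the rank of $T_t$, and hence of the product. The product is stochastic, so its eigenvalues have modulus at most one and its trace is at most its rank. A stochastic matrix of rank one has trace one. ∎

For the lower bound we select one phase of each Ising system. We use the standard Griffiths and Peierls inequalities [18, Chapter 3].

**Lemma 5.3 (Pinning).** *Consider the zero-field Ising model on $\mathbb Z_L^d$, $d\in\{2,3\}$, with unit cost per disagreement and a coordinate named $y$. Say it is pinned to $i\in\{0,1\}$ if every site with some coordinate zero has spin $i$. For all sufficiently large $\beta$, uniformly in $L$:*

1. *This event has probability at least $\frac12\exp(-dL^{d-1}e^{-\beta})$.*
2. *Given this event, for every set $S$ of sites with a common $y$-coordinate, all spins in $S$ differ from $i$ with probability at most $e^{-\beta|S|/2}$.*

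*Proof.* The pinned set is connected and has at most $dL^{d-1}$ sites. List them so that each site after the first has an earlier neighbour. The first has spin $i$ with probability $1/2$. Given that all earlier sites have spin $i$, the next does with probability at least $(1+e^{-\beta})^{-1}$. Indeed, by Griffiths' inequality, deleting all couplings except one to an earlier neighbour can only lower this probability. Multiplying proves part 1.

The conditional law is that of a box with constant boundary spins. Its contours are the connected components of the faces dual to disagreeing edges. Every spin different from $i$ is enclosed by a contour. The Peierls estimate bounds the probability that given distinct contours $\gamma_1,\gamma_2,\dots$ all occur by $\prod_je^{-\beta|\gamma_j|}$. For large $\beta$, the sum of $e^{-\beta|\gamma|/2}$ over all contours enclosing a given site is at most one.

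Suppose all spins in $S$ differ from $i$. Repeatedly select a contour around the first point of $S$ not yet enclosed. The selected contours cross each of the $|S|$ disjoint rays leaving $S$ in direction $y$, so their total size is at least $|S|$. Half of their weight therefore contributes at most $e^{-\beta|S|/2}$. The other half sums to at most one over the successive selections. ∎

**Lemma 5.4 (Lower bounds on the trace).** *There are $\beta_0,L_0$ such that, for $\beta\ge\beta_0$ and $L\ge L_0$,*

$$
\mathbb E_\mu[W]\ge e^{0.98\lambda L^2},
\qquad
\mathbb E_\mu\bigl[We^{-2\lambda M/L}\bigr]\ge e^{-0.02\lambda L^2}.
\tag{5}
$$

*Proof.* Take the read-only contents $\bar a(x)$, the program $\bar c(0),\dots,\bar c(L-1)$ and the set $\mathcal U$ from Proposition 4.1. Let $E$ be the event that $\sigma$ is pinned to one, each plane of $a$ is pinned to its bit of $\bar a(x)$, and each plane of $c$ is pinned to its bit of $\bar c(t)$. Lemma 5.3 gives

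$$
-\log\mu(E)\le\bigl((b+2)L+1\bigr)\log2+(2b+7)e^{-\beta}L^2.
\tag{6}
$$

Fix $\mathbf u\in\mathcal U^L$, with one machine state for each $y$. Draw the controls from $\mu(\cdot\mid E)$. Run the chain $T_0,\dots,T_{L-1}$ from $\mathbf u$, omitting the third stage of $T_{L-1}$.

For each $y$, this is a run of the $(L,k)$-machine. The step at $(x,y,t)$ can fail only if one of its $b+3$ control bits is wrong or one of its three noise steps changes its input. A noise step changes its input with probability $1-1/z\le2^ke^{-\beta}$, whatever the input. These events are therefore independent of each other and of the controls.

All the Ising systems are independent given $E$, and each contains the direction $y$. Assign one of the $b+6$ causes to each point of a prospective fault set, and apply Lemma 5.3(2) in each system. Summing over the assignments shows that the run is $p$-noisy, with

$$
p=(b+3)e^{-\beta/2}+3\cdot2^ke^{-\beta}.
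$$

Let $D$ count the positions where the final state differs from $\mathbf u$. Proposition 4.1 gives $\mathbb E[D]\le C_0pL^2$. The omitted stage returns the chain to $\mathbf u$ with probability $z^{-L^2}e^{-\beta D}$. By Jensen's inequality,

$$
\mathbb E_\mu\bigl[(T_0\cdots T_{L-1})(\mathbf u,\mathbf u)\mid E\bigr]\ge\exp\bigl(-(\log z+C_0\beta p)L^2\bigr).
$$

Sum over the at least $e^{0.99\lambda L^2}$ choices of $\mathbf u$ and use (6). The quantities $e^{-\beta}$, $\log z$ and $\beta p$ tend to zero as $\beta\to\infty$, and the remaining loss is $O(L)$. This proves the first bound.

For the second, pin $\sigma$ to zero. It then vanishes on the slice $t=0$, so $W=1$. The conditional mean of $M$ is at most $e^{-\beta/2}L^3$. Lemma 5.3(1) and Jensen's inequality give the lower bound

$$
\tfrac12\exp\bigl(-(3e^{-\beta}+2\lambda e^{-\beta/2})L^2\bigr),
$$

which suffices for large $\beta$ and $L$. ∎

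### 5.3 Location of the transition

*Proof of Theorem 3.1.* By Lemma 5.1, $\psi$ has the field dependence of the three-dimensional Ising model. Its spontaneous magnetization tends to one as $\beta\to\infty$, so $\theta=1/2$ for large $\beta$. Spin-flip symmetry gives $m_L^{\rm free}(1/2)=1/2$. This proves part 1.

On a rectangular torus, the Ising transfer matrix in each direction is positive semidefinite. For such a matrix $T$, we have $\operatorname{tr}T^{nL}\le(\operatorname{tr}T^L)^n$. Apply this in each direction and let $n\to\infty$. It follows that the Ising partition function on $\mathbb Z_L^d$ is at least $\exp(\psi^{(d)}L^d)$. Lemma 5.1, (4) and (5) now give part 2.

At $\phi=1/2-\lambda/(2\beta L)$, the reweighting factor in (4) is $We^{-\lambda M/(2L)}$. Its mean is at least $e^{0.48\lambda L^2}$ by (5). On the event $M\le3L^3/4$, it is at most $e^{3\lambda L^2/8}$ by Lemma 5.2. Hence

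$$
m_L^{\rm per}\ge\tfrac34\bigl(1-e^{-\lambda L^2/10}\bigr)>\tfrac12 .
$$

At $\phi=1/2-2\lambda/(\beta L)$, the factor is $We^{-2\lambda M/L}$. Its mean is at least $e^{-0.02\lambda L^2}$. On the event $M\ge L^3/4$, it is at most $e^{-\lambda L^2/4}$. Hence

$$
m_L^{\rm per}\le\tfrac14+e^{-\lambda L^2/5}<\tfrac12 .
$$

The function $m_L^{\rm per}$ is continuous and strictly increasing in $\phi$, so part 3 follows. ∎

## 6 Tiles That Frustrate Every Torus

### 6.1 The local rules

Write $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer, and $\Delta_x,\Delta_y$ for forward differences. Let $Q$ be a large integer, fixed in Lemma 6.2.

A site $(x,y)$ carries labels $g,f_0,\dots,f_5\in Q^{-1}\mathbb Z/\mathbb Z$ and integers $a,b,U_1,V_1,U_2,V_2\in[-34,34]$. We impose four rules at each site.

- **(T1)** The labels $g$ and $b$ are unchanged by the step $(1,0)$, the label $a$ by the step $(0,1)$, and the label $f_i$ by the step $(-i,1)$.
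- **(T2)** $\|g-\sum_if_i\|\le6/Q$.
- **(T3)** $\Delta_y^5g=b/Q$ modulo one.
- **(T4)** $a-b=\Delta_x^5U_1+\Delta_y^5V_1$ and $ab-2=\Delta_x^5U_2+\Delta_y^5V_2$.

A *defect* is a site at which some rule fails.

**Lemma 6.1 (A planar configuration).** *Some configuration on $\mathbb Z^2$ has no defects.*

*Proof.* Write $A(x)=\lfloor\sqrt2\binom x5\rfloor=\sqrt2\binom x5-\chi(x)$, where $0\le\chi<1$. Put

$$
g=A(y)/Q,\qquad a=\Delta^5A(x),\qquad b=\Delta^5A(y).
$$

A function with values in an interval of length one has fifth differences of size at most $16$. Thus $|a|,|b|<18$.

By the Vandermonde determinant, the powers $(x+iy)^j$ with $0\le i\le j$ span the homogeneous polynomials of degree $j$. Hence $\sqrt2\binom y5=\sum_{i=0}^5R_i(x+iy)$ for some real polynomials $R_i$. Put $f_i=\lfloor R_i(x+iy)\rfloor/Q$. Rules (T1)–(T3) follow.

The two left sides in (T4) are $\Delta_x^5\Delta_y^5$ applied to the integer-valued functions

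$$
A(x)\tbinom y5-\tbinom x5A(y)=-\chi(x)\tbinom y5+\tbinom x5\chi(y),
$$

$$
A(x)A(y)-2\tbinom x5\tbinom y5=-\chi(x)A(y)-\sqrt2\tbinom x5\chi(y).
$$

Each right side has the form $F'+F''$, with $|\Delta_y^5F'|\le18$ and $|\Delta_x^5F''|\le18$. Since the sum is an integer, it equals $\lfloor F'\rfloor+\lceil F''\rceil$. Take $U_j=\Delta_y^5\lfloor F'\rfloor$ and $V_j=\Delta_x^5\lceil F''\rceil$. These integers have size at most $34$ and satisfy (T4). ∎

### 6.2 Counting defects

We use the following case of Eisner and Tao [15, Theorem 1.1(2)]. For every $\delta>0$ there is $\delta'>0$, independent of $L$, with this property. Suppose $B:\mathbb Z_L\to\mathbb R/\mathbb Z$ satisfies

$$
\mathop{\mathbb E}_{y\in\mathbb Z_L,\ h\in\mathbb Z_L^6}\cos\Bigl(2\pi\sum_{\omega\in\{0,1\}^6}(-1)^{|\omega|}B(y+\omega\cdot h)\Bigr)\ge1-\delta'.
\tag{7}
$$

Then $\mathbb E_y\|B(y)-\Pi(y)\|\le\delta$ for some $\Pi:\mathbb Z_L\to\mathbb R/\mathbb Z$ whose sixfold differences, with arbitrary steps, all vanish.

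**Lemma 6.2 (Linearly many defects).** *For a suitable $Q$ and some $\eta>0$, every configuration on every torus $\mathbb Z_L^2$ has more than $\eta L$ defects.*

*Proof.* It suffices to treat large $L$. A defect-free configuration on a small torus would lift to arbitrarily large tori, so the remaining cases follow by decreasing $\eta$.

Suppose there are at most $\eta L$ defects. An *$i$-line* is a level set of $x+iy$, where $0\le i\le5$. It meets each row once. Call a line or row *clean* if it contains no defect, and a site *good* if all six of its lines are clean. Let $B(y)$ be the constant value of $g$ on row $y$ if that row is clean, and zero otherwise.

*The cube test.* Fix a good site $v=(x,y)$. Choose $h=(h_0,\dots,h_5)$ uniformly, and put

$$
v_\omega=v+\sum_i\omega_ih_i\,(-i,1).
$$

For $\omega\ne0$, its row $y+\omega\cdot h$ is uniform. Its $j$-line has index $x+jy+\sum_i\omega_i(j-i)h_i$. If $\omega_i=1$ for some $i\ne j$, this index takes each value with probability at most $5/L$. Otherwise it is the index of the clean $j$-line through $v$.

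Thus, with probability $1-O(\eta)$, every $v_\omega$ is good and those with $\omega\ne0$ lie in clean rows. In that event, the alternating sum of $f_i(v_\omega)$ vanishes, by pairing vertices that differ in $\omega_i$. Rule (T2) at the $64$ vertices gives

$$
\Bigl\|g(v)+\sum_{\omega\ne0}(-1)^{|\omega|}B(y+\omega\cdot h)\Bigr\|\le\frac{384}Q .
\tag{8}
$$

*A global polynomial.* A row has at most $6\eta L$ sites that are not good, so every clean row contains a good site. By (8), the left side of (7) is at least $1-O(\eta+1/Q)$. Fix $Q$ large and $\eta<1/100$ small enough to obtain $\Pi$ with $\mathbb E\|B-\Pi\|\le10^{-5}$.

For any good $v=(x,y)$, Markov's inequality shows that

$$
\sum_{\omega\ne0}\|(B-\Pi)(y+\omega\cdot h)\|\le126\cdot10^{-5}
$$

for at least half of all $h$. One of these also satisfies (8). The alternating sum of $\Pi$ vanishes, so

$$
\|g(v)-\Pi(y)\|\le1/100\quad\text{at every good site.}
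\tag{9}
$$

The function $\Delta^5\Pi$ is constant and sums to zero over $\mathbb Z_L$. It therefore equals $j/L$ modulo one, for an integer $j$ with $|j|\le L/2$.

*A square without defects.* Put $w=\lceil L^{9/20}\rceil$ and place a $w\times w$ square uniformly at random. It contains a defect with probability at most $\eta w^2/L=o(1)$. A given $i$-line meets it with probability at most $6w/L$, so on average it meets at most $36\eta w$ unclean lines. Hence some square has no defect and meets fewer than $w$ unclean lines. Each of its rows contains a good site.

Translate this square to $\{0,\dots,w-1\}^2$. Within it, $a$ depends only on $x$, while $g$ and $b$ depend only on $y$. By (9), $g(y)=\Pi(y)+\zeta(y)$ modulo one, with real numbers $|\zeta(y)|\le1/100$. Rule (T3) gives

$$
b(y)/Q=j/L+\Delta^5\zeta(y),\qquad0\le y\le w-6,
\tag{10}
$$

modulo one. The two sides differ by at most $34/Q+1/2+32/100<1$, so (10) holds in $\mathbb R$.

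*Averaging.* Let $n=\lfloor w/6\rfloor$, and let $\nu$ be the law of a sum of five independent uniform elements of $\{0,\dots,n-1\}$. Telescoping five times gives

$$
|\mathbb E_\nu\Delta^5F|\le(2/n)^5\max_{0\le y\le5n}|F(y)|
$$

for every function $F$. Put $\bar a=\mathbb E_\nu a$ and $\bar b=\mathbb E_\nu b$. Average (10) against $\nu$, and (T4) against $\nu\otimes\nu$. With constants depending on $Q$, we obtain

$$
\bar b=Qj/L+O(w^{-5}),\qquad\bar a=\bar b+O(w^{-5}),\qquad\bar a\,\bar b=2+O(w^{-5}).
$$

The integer $Q^2j^2-2L^2$ is nonzero. Therefore

$$
L^{-2}\le|(Qj/L)^2-2|=O(w^{-5})=O(L^{-9/4}),
$$

which is false for large $L$. ∎

*Proof of Theorem 3.2.* Let the tiles be the label patterns on $\{-5,\dots,5\}^2$ that satisfy the rules at the origin. Adjacent tiles match when their patterns agree on the overlap, which serves as the edge colour. Lemma 6.1 gives a planar tiling.

Given tiles on a torus, read the central label of each. If the window around a site contains no mismatched edge, these labels reproduce that site's tile, so the site is not a defect. The number of defects is thus at most a constant times the number of mismatches. Lemma 6.2 completes the proof. ∎

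## 7 Information in Periodic States

We replace the boundary field in the two-instance argument of [1] by the frustration of $\mathcal T$. The local states are $A$, $B$ and the tiles, so $q=|\mathcal T|+2$. The observable $P$ vanishes only on $A$. For $0\le r\le1/4$, the on-site energy is $0$ for $A$, $1/2$ for $B$ and $1/2-r$ for each tile.

An edge costs one unit if exactly one endpoint is a tile. An edge in direction $x$ or $y$ also costs one unit if it joins two mismatched tiles. Other edges cost nothing.

Stacking planar tilings shows that $e(\phi)=\min\{0,1/2-r-\phi\}$. The model therefore belongs to $\mathcal C_q$, with $\theta=1/2-r$. For a periodic configuration, let $S$ be its set of tile sites and $D$ its total edge cost.

**Lemma 7.1 (Cost of the tile sector).** *Every periodic configuration satisfies $D\ge c_1|S|/L$.*

*Proof.* It suffices to treat one layer, with $s$ tile sites and $d$ penalized edges. If $d\ge L$, the claim follows from $s\le L^2$. Otherwise some row and some column have no penalized edge along them. Since they meet, either both consist of tiles or neither contains a tile.

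In the second case, every row containing a tile also contains another state, and so has a penalized edge. Thus $s\le dL$.

In the first case, cut the torus open along that row and column. Fill all non-tile sites from one planar tiling. Adjacent filled sites match, so every mismatch lies on a previously penalized edge. Theorem 3.2 gives $d\ge c_1L\ge c_1s/L$. ∎

In particular, for fixed $r>0$ and all large $L$, the all-$A$ configuration is the unique periodic ground state whenever $\phi<\theta+c_1/L$. The zero-temperature transition is therefore shifted by order $1/L$.

*Proof of Theorem 3.3.* Use the instances $r=0$ and $r=3\varepsilon$. Put $R=c_0/\varepsilon$, with $c_0\le c_1/6$. For $L\le R$, Lemma 7.1 gives $r|S|\le D/2$.

Fix $S\ne\varnothing$ and its tiles, and sum over the $A/B$ labels elsewhere. Put $\alpha=e^{-\beta(1/2-\phi)}$. Relative to the total weight of tile-free configurations, the result is

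$$
\Bigl(\frac\alpha{1+\alpha}\Bigr)^{|S|}e^{\beta r|S|-\beta D}\le e^{-\beta D/2}.
$$

The edge boundary of $S$ has at most $D$ edges and determines $S$ up to complement. Also $|S|\le DL/c_1$, so $D\ge1$. For each $D$ there are thus at most $2(4L^3q^{L/c_1})^D$ choices of $S$ and its tiles.

Since $L\le c_0\beta$, a small $c_0$ ensures $4L^3q^{L/c_1}\le e^{\beta/4}$. At every field, the probability of seeing any tile is therefore at most

$$
2\sum_{D\ge1}e^{-\beta D/4}\le\xi:=4e^{-\beta/4}.
$$

Letting $\beta\to\infty$ gives $\xi=0$ for ground states.

Conditioned on having no tile, the two instances have the same state. We may therefore simulate each query with $L\le R$ by returning this common state with probability $1-\xi$, and an instance-dependent state otherwise. The learner evolves identically under both instances until it receives an instance-dependent state or requests $L>R$.

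The two transition points differ by $3\varepsilon$, so the output laws have total variation distance at least $4/5$. One of those two events must therefore occur with probability at least $4/5$. For $\beta=\infty$ this is impossible under the cap. In general, under either instance,

$$
\tfrac45\le\xi\,\mathbb E[N]+\Pr\{\text{some query has }L>R\}\le(\xi+R^{-3})\,\mathbb E[V].
$$

The first inequality proves part 1. Since $\xi=O(\varepsilon^3)$, the second proves the lower bound in part 3.

For the upper bounds, repeat the proof of Lemma 2.1 with the second estimate in (2). Let $\gamma\ge\varepsilon/4$, $L=\lceil192/\gamma\rceil$ and $\beta\ge128(\log q)/\varepsilon$. Then $m_L(\phi)\le3/8$ for $\phi\le\theta-\gamma$, and $m_L(\phi)\ge5/8$ for $\phi\ge\theta+\gamma$.

Now use the interval search of [1, Section 3.1 and Theorem 5.1]. At the midpoint of an interval of width $8\gamma$, measure $P$ at a random site of each copy and compare the sample mean with $1/2$. Keep the indicated half of the interval, enlarged by $\gamma$. Stop when the width is at most $2\varepsilon$.

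In the $j$th round from the end, take $O(j)$ copies. Hoeffding's inequality then bounds that round's failure probability by $2^{-j}/10$. Its side length is $O((5/8)^j/\varepsilon)$. Summing over the $O(\log(1/\varepsilon))$ rounds gives $O(\log^2(1/\varepsilon))$ copies and $O(\varepsilon^{-3})$ spins. ∎

## 8 Discussion

The block estimate (2) is sharp in order on the torus, even when the observer chooses the side length. At positive temperature, a phase can gain surface-order entropy by carrying information around a cycle. At zero temperature, a phase can pay surface-order energy because it fits no cubic torus. Any better bound on the periodic shift needs a further hypothesis, such as those of [2].

Theorem 3.1 concerns the location of the equilibrium transition. At fixed temperature, a learner with enough classical computation can instead reconstruct the interaction from small systems [1, Section 6]. Theorem 3.3 rules out such alternatives when $\beta\ge C/\varepsilon$.

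Both models have very large local dimension, and the periodic learning problem for $q=3$ remains open. The thermal model also relies on the exact normalization in Lemma 5.1. We do not know whether a $1/L$ periodic shift can persist on an open set of interactions, or whether it occurs in the compass model suggested in [4].
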